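# A Topological Performance Bound for Estimating Finite Rate of Innovation Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Haim, Michaeli and Eldar showed that if a signal depends differentiably and non-redundantly on $K$ parameters, then its unbiased estimators in white Gaussian noise have mean-squared error (MSE) at least $K\sigma^2$. We show that a worst-case version of this bound needs neither unbiasedness nor differentiability. Consider a continuous $K$-parameter family of radius $D$ in a topological sense; for example, the parameters may fill a cube whose opposite faces give signals at least $2D$ apart. Then, at every noise level, every estimator has worst-case MSE at least $e^{-1}\min\{(K-1)\sigma^2,D^2\}$, while a linear model of radius $D$ achieves $\min\{K\sigma^2,D^2\}$. On average over any $W$ decibels of noise levels below $D/\sqrt K$, the factor $e^{-1}$ can be replaced by $1-4.35/W$. Both results follow from one fact: the family supports a prior, of any prescribed variance up to $D^2$, which is at least as hard to compress as a $(K-1)$-dimensional white Gaussian vector of that variance. We also treat sampled measurements and long pulse streams.

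## I. Introduction

A signal has a finite rate of innovation (FRI) if it is described by finitely many parameters per unit time [2]. Ben-Haim, Michaeli and Eldar [1] gave this rate a statistical meaning. If a segment with $K$ parameters is observed in continuous-time white noise, then the Cramér–Rao bound (CRB) for estimating the segment is
$$\mathrm{MSE}\ge K\sigma^2. \tag{1}$$
The right-hand side depends on the model only through $K$.

The proof of (1) uses two restrictions. The signal must be differentiable in its parameters, which excludes a delayed rectangular pulse. The estimator must also be unbiased, and a biased algorithm is seen to outperform the sampled CRB in [1, Sec. IX-D]. Our goal is to determine how much of (1) remains when both restrictions are removed. Since a constant estimator is exact at one signal, the quantity to be bounded is the worst-case MSE.

Several existing tools address parts of this question. The CRB has been extended to arbitrary constraint sets [3] and refined by curvature terms [4], but bounds of this kind must restrict or prescribe the bias. The van Trees inequality [5] applies to all estimators and recovers (1) for a fixed smooth model as $\sigma\to0$. Butler and Levit [6] found the next term for smooth closed manifolds. In these results, the noise level at which the asymptotics take effect depends on derivatives of the model.

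Non-asymptotic bounds are available when the signal set contains a flat box [7], or when its local packing numbers are known [8], [9]. A nonlinear family need not contain a flat box, and its local packing numbers are not given. Finally, topological dimension is related to rate–distortion dimension [10], [11], and hence to estimation in weak noise [12]. That route gives information along some sequence $\sigma\to0$, but not at a prescribed noise level.

We prove a bound of order $K\sigma^2$ at every prescribed noise level below an explicit threshold. It assumes only that the parametrization is continuous and that the parameters have a large enough range, measured in the signal norm. The constant is $1/e$ at each noise level, and it approaches the optimal value $1$ on average over noise levels. To our knowledge, no bound with an absolute constant was previously available under these assumptions, even for smooth families.

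The main step is the construction of a prior. It draws on ideas from mean curvature flow: Gaussian comparison functions [13], barriers in arbitrary codimension [14], and the stochastic representation of the flow [15]. It also uses the Morse-theoretic argument for $p$-convex domains [16]. No result about the flow is needed in the proof.

Section II defines the setting, and Section III summarizes the results. The prior is described in Section IV. It is applied to continuous-time measurements in Section V, to sampled measurements in Section VI, and to long FRI signals in Section VII. Its existence is proved in the Appendix.

## II. Definitions

### A. Notation

We write $L_2$ for the real space $L_2[0,T_0]$, and $\|\cdot\|$ for both its norm and the Euclidean norm. Logarithms are natural, and $I(\cdot\,;\cdot)$ denotes mutual information. The variance of a random signal $x$ is $\mathbb E\|x-\mathbb Ex\|^2$. The symbol $H_n$ denotes singular homology with integer coefficients.

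### B. Setting

A *$K$-parameter family* is a continuous map $\theta\mapsto h_\theta$ from $\Theta$ to $L_2$, where $\Theta\subset\mathbb R^K$ is compact and convex and has the origin in its interior. We observe
$$y(t)=x(t)+w(t),\qquad x=h_\theta,$$
where $w$ is white Gaussian noise with $\mathbb E\langle w,\phi\rangle^2=\sigma^2\|\phi\|^2$. The minimax MSE is
$$R(\sigma)=\inf_{\hat x}\ \sup_{\theta\in\Theta}\ \mathbb E\|\hat x(y)-h_\theta\|^2,$$
where the infimum is over all measurable estimators. This function is nondecreasing in $\sigma$. A lower bound on it also applies to any signal class containing the family.

A family contained in a small ball is easy to estimate however large $K$ is. We therefore need a measure of its extent. The following one is a variant of the filling radius [17] of the boundary.

**Definition 1.** The family has *radius at least $D$* if there is a continuous map $f:L_2\to\mathbb R^K$ such that
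$$f(x)\notin\{-\lambda\theta:\lambda\ge0\}\quad\text{whenever }\theta\in\partial\Theta\text{ and }\|x-h_\theta\|<D. \tag{2}$$

One may regard $f$ as a very crude decoder. Given a perturbed boundary signal, it need only avoid returning zero or a vector exactly opposite to the true parameter.

**Lemma 1.**

(a) If $\Theta=[-1,1]^K$ and the images of each pair of opposite faces are at distance at least $2D$, then the radius is at least $D$. In particular, an injective family on a cube has positive radius.

(b) If $\Theta$ is the unit ball and $\|h_\theta-h_{\theta'}\|\ge D\|\theta-\theta'\|$ on $\partial\Theta$, then the radius is at least $D$.

(c) If $h$ has radius at least $D$ and the family $h'$ satisfies $\|h'_\theta-h_\theta\|\le\eta<D$ for all $\theta$, then $h'$ has radius at least $D-\eta$.

(d) If $h$ has radius at least $D$, then so does the $mK$-parameter family $(h_{\theta_1},\dots,h_{\theta_m})$ in $L_2[0,mT_0]$, obtained by concatenating $m$ segments.

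*Proof.* For (a), let $Y_i^\pm$ be the image of the face $\theta_i=\pm1$, and put $f_i(x)=\operatorname{dist}(x,Y_i^-)-\operatorname{dist}(x,Y_i^+)$. If $\theta_i=\pm1$ and $\|x-h_\theta\|<D$, then $\theta_if_i(x)>0$, which gives (2).

For (b), Kirszbraun's theorem extends the map $h_\theta\mapsto\theta$, $\theta\in\partial\Theta$, to a $1/D$-Lipschitz map $f$ on $L_2$. In the situation of (2) we have $\|f(x)-\theta\|<1$, so $\langle f(x),\theta\rangle>0$.

For (c), keep the same $f$. For (d), apply $f$ to each segment. At a boundary point of $\Theta^m$ some $\theta_j$ lies in $\partial\Theta$, and (2) for that segment implies (2) for the concatenation. ∎

## III. Summary of Main Results

For every $K$-parameter family of radius at least $D$, and every $\sigma>0$, we prove that
$$R(\sigma)\ \ge\ \frac1e\min\{(K-1)\sigma^2,\ D^2\}. \tag{3}$$
A linear family of radius $D$ satisfies $R(\sigma)\le\min\{K\sigma^2,D^2\}$. Thus, for $K\ge2$, no choice of nonlinear model and biased estimator can improve on the linear model by more than a factor $eK/(K-1)$.

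The two losses in (3) can be reduced. The number $K-1$ may be replaced by $K-1/m$ for any positive integer $m\le D^2/(K\sigma^2)$. The factor $1/e$ disappears when $R(\sigma)/\sigma^2$ is averaged over a long range of noise levels (Theorem 2).

If the estimator uses $N\ge K$ linear samples, then as $\sigma\to0$ the constant $1/e$ improves to $(1-K/N)^{N/K-1}$. This equals $1$ at the rate of innovation (Theorem 3).

Finally, if the parametrization on a cube has a Lipschitz inverse, then a bound of order $K\sigma^2$ holds below a noise threshold that does not depend on $K$ (Theorem 4). This gives a bound on the MSE per unit time for arbitrarily long signals.

## IV. Mathematical Prerequisites: A Prior That Is Hard to Compress

An $n$-dimensional white Gaussian vector of variance $r^2$ has distortion–rate function $r^2e^{-2I/n}$. The next theorem, proved in the Appendix, finds a source at least this hard inside any continuous family of sufficient radius.

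**Theorem 1.** *Let $h$ be a $K$-parameter family of radius at least $D$, with $K\ge2$, and let $0<r\le D$. There is a probability distribution on $\Theta$ under which $x=h_\theta$ has variance $r^2$, and every $L_2$-valued random variable $\hat x$ jointly distributed with $x$ satisfies*
$$\mathbb E\|\hat x-x\|^2\ \ge\ r^2\exp\left(-\frac{2I(x;\hat x)}{K-1}\right). \tag{4}$$

The control of the variance is essential. It limits the information that noisy measurements can carry about $x$, and so it replaces the upper bound on Fisher information used in classical arguments.

The following picture motivates the proof. Put $n=K-1$, and let the $n$-dimensional surface $h(\partial\Theta)$ move with velocity equal to half its mean curvature vector. At time $s$ it lies within distance $\sqrt{ns}$ of its initial position, so by (2) it cannot disappear before time $D^2/n$. Choose a point on it at time $r^2/n$, and run a Brownian motion on the moving surface backward to time zero. The endpoint lies in the family, and it has spread in $n$ orthogonal directions at every instant, as a Gaussian vector does. Our surface has no smoothness, so the actual proof works only with the comparison functions of this flow.

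## V. Bound for Continuous-Time Measurements

**Theorem 2.** *Let $h$ be a $K$-parameter family of radius at least $D$. Let $m$ be a positive integer such that $k=K-1/m>0$. For all $\sigma>0$ and $0<r\le D/\sqrt m$,*
$$R(\sigma)\ \ge\ r^2\exp\left(-\frac{r^2}{k\sigma^2}\right). \tag{5}$$
*In particular, $R(\sigma)\ge k\sigma^2/e$ whenever $mK\sigma^2\le D^2$. Moreover, if $0<\sigma_1<\sigma_2$ and $mK\sigma_2^2\le D^2$, then*
$$\int_{\sigma_1}^{\sigma_2}\frac{R(\sigma)}{\sigma^2}\,\frac{d\sigma}{\sigma}\ \ge\ \frac k2\log\left(1+\frac{\sigma_2^2/\sigma_1^2-1}{e}\right)\ \ge\ k\left(\log\frac{\sigma_2}{\sigma_1}-\frac12\right). \tag{6}$$

For $K\ge2$, taking $m=1$ and $r^2=\min\{(K-1)\sigma^2,D^2\}$ gives (3). For $K=1$, (3) is trivial. Inequality (6) says that the average of $R(\sigma)/\sigma^2$ over any admissible window of $W$ decibels is at least $k(1-4.35/W)$.

*Proof.* Suppose first that $m=1$, so that $k=K-1$, and draw $x$ from the prior of Theorem 1. Let $P_x$ be the law of $y$ given $x$, and let $x_0=\mathbb Ex$. Then
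$$I(x;y)\le\mathbb E\,D_{\rm KL}(P_x\|P_{x_0})=\frac{r^2}{2\sigma^2}. \tag{7}$$
Every estimator satisfies $I(x;\hat x)\le I(x;y)$, and its worst-case MSE is at least its average MSE. Hence (4) and (7) give (5).

For (6), take $r^2=k\sigma_2^2$. Put $\gamma=\sigma^{-2}$ and $\gamma_i=\sigma_i^{-2}$. Let $I(\gamma)$ and $\operatorname{mmse}(\gamma)$ be the mutual information and the minimum average MSE under this prior. The identity of Guo, Shamai and Verdú [18] states that $I'(\gamma)=\frac12\operatorname{mmse}(\gamma)$ for any finite-energy input in white Gaussian noise. Applying (4) to the conditional mean therefore gives
$$\frac{d}{d\gamma}e^{2I(\gamma)/k}=\frac{\operatorname{mmse}(\gamma)}{k}\,e^{2I(\gamma)/k}\ \ge\ \frac{r^2}{k}=\sigma_2^2 .$$
Integrate from $\gamma_2$ to $\gamma_1$, and divide by $e^{2I(\gamma_2)/k}$, which is at most $e$ by (7). The result is
$$e^{2(I(\gamma_1)-I(\gamma_2))/k}\ \ge\ 1+\frac{\sigma_2^2/\sigma_1^2-1}{e}\ \ge\ \frac{\sigma_2^2}{e\,\sigma_1^2}.$$
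On the other hand,
$$I(\gamma_1)-I(\gamma_2)=\frac12\int_{\gamma_2}^{\gamma_1}\operatorname{mmse}(\gamma)\,d\gamma\le\int_{\sigma_1}^{\sigma_2}R(\sigma)\,\sigma^{-3}\,d\sigma .$$
Together these prove (6).

For general $m$, concatenate $m$ segments. By Lemma 1(d), the new family has $mK=mk+1$ parameters and radius at least $D$. Its minimax MSE is at most $mR(\sigma)$, because the segments can be estimated separately. Apply the case already proved, with $mr^2$ in place of $r^2$, and divide by $m$. ∎

### A. Example: A Linear Model

Let $g_1,\dots,g_K$ be orthonormal, and let $h_\theta=D\sum_i\theta_ig_i$ on the unit ball. By Lemma 1(b), the radius is at least $D$. Projecting $y$ onto the span of the $g_i$ and multiplying by $D^2/(D^2+K\sigma^2)$ gives
$$R(\sigma)\le\frac{K\sigma^2D^2}{K\sigma^2+D^2}\le\min\{K\sigma^2,D^2\}.$$
Thus both terms in (3) are needed, and the coefficient of $\log(\sigma_2/\sigma_1)$ in (6) cannot exceed $K$.

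The example also shows that $K-1$ in (4) cannot be replaced by any number larger than $K$. For any prior of variance $r^2$, we have $I(x;y)\le\frac K2\log(1+r^2/(K\sigma^2))$. Linear shrinkage toward the mean has average MSE $r^2/(1+r^2/(K\sigma^2))$, which is at most $r^2e^{-2I(x;y)/K}$.

### B. Example: The Role of Continuity

Divide $[-1,1]^K$ into $J$ subcubes of diameter $\delta$, and let $j(\theta)$ be the index of the subcube containing $\theta$. For orthonormal functions $g_1,\dots,g_K,e_1,\dots,e_J$, define the discontinuous map
$$h_\theta=D\sum_i\theta_ig_i+Ae_{j(\theta)} .$$
Opposite faces are at least $2D$ apart. On the union of the open subcubes, the map satisfies the assumptions of [1], so (1) holds for unbiased estimators.

Now choose the index maximizing $\langle y,e_j\rangle$, and return the signal at the center of that subcube. The worst-case MSE is at most
$$D^2\delta^2+(4KD^2+2A^2)\,Je^{-A^2/(4\sigma^2)} .$$
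This is arbitrarily small if $\delta$ is small and $A$ is then taken large. Differentiability on a dense open set is therefore no substitute for continuity.

If the jumps are smoothed across thin seams, Theorem 2 applies, although the average MSE under a uniform prior remains small. The prior in Theorem 1 must therefore be adapted to $h$. Here it has to find the seams.

### C. Example: Unions of Subspaces

Suppose that a signal class is closed under multiplication by positive scalars and contains an injective $K$-parameter family on a cube. By scaling, its minimax MSE equals $C\sigma^2$ for some $C\in[0,\infty]$. Letting $\sigma_1\to0$ in (6) gives $C\ge K-1/m$ for every $m$. Hence the worst-case form of (1) holds with constant $1$ for all estimators. This consequence uses only the weak-noise limit, so it can also be reached by the dimension arguments mentioned in Section I.

## VI. Bound for Sampled Measurements

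Suppose now that the estimator sees only the samples
$$c_j=\langle y,s_j\rangle+\xi_j,\qquad j=1,\dots,N,$$
where the kernels $s_j\in L_2$ are arbitrary and the digital noise $(\xi_j)$, which may be zero, is independent of the signal and of $w$. Let $R_N(\sigma)$ be the infimum of the worst-case MSE over all kernels and estimators.

**Theorem 3.** *With $h$, $m$ and $k$ as in Theorem 2, for all $\sigma>0$ and $0<r\le D/\sqrt m$,*
$$R_N(\sigma)\ \ge\ r^2\left(1+\frac{r^2}{N\sigma^2}\right)^{-N/k}. \tag{8}$$
*If $N\ge K$ and $mNk\sigma^2\le(N-k)D^2$, then*
$$R_N(\sigma)\ \ge\ k\sigma^2\left(1-\frac kN\right)^{N/k-1}. \tag{9}$$

*Proof.* Let $m=1$, and use the prior of Theorem 1. The samples depend on $y$ only through its projection onto a subspace of dimension at most $N$. The projection of $x$ has variance at most $r^2$. The capacity formula for parallel Gaussian channels gives
$$I(x;c_1,\dots,c_N)\le\frac N2\log\left(1+\frac{r^2}{N\sigma^2}\right),$$
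and (8) follows from (4). For general $m$, apply this to $m$ concatenated segments, with $mN$ samples and variance $mr^2$. To obtain (9), take $r^2=Nk\sigma^2/(N-k)$. ∎

Letting $\sigma\to0$ and then $m\to\infty$, we find that every family of positive radius satisfies
$$\liminf_{\sigma\to0}\frac{R_N(\sigma)}{K\sigma^2}\ \ge\ \left(1-\frac KN\right)^{N/K-1},\qquad N\ge K,$$
with the convention $0^0=1$. The right-hand side is $1$ for $N=K$, is $1/2$ for $N=2K$, and tends to $1/e$ as $N\to\infty$. The linear model shows that the value at $N=K$ is optimal.

## VII. Application: Long FRI Signals

The condition $K\sigma^2\le D^2$ becomes restrictive when a signal grows longer while each parameter keeps a fixed range. It can be removed when the parametrization has a Lipschitz inverse. No upper Lipschitz bound is needed.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon>0$, depending only on $\varepsilon$, with the following property. Let $h$ be a family on $[-1,1]^K$ such that, for some $d>0$,*
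$$\|h_\theta-h_{\theta'}\|\ge d\,\|\theta-\theta'\|\quad\text{for all }\theta,\theta'. \tag{10}$$
*Then $R(\sigma)\ge(1-\varepsilon)K\sigma^2/e$ for all $\sigma\le c_\varepsilon d$. Moreover, (6) holds with $k=(1-\varepsilon)K$ whenever $0<\sigma_1<\sigma_2\le c_\varepsilon d$.*

*Proof.* We use Kashin's theorem [19, Ch. 6]: there is $c_\varepsilon>0$ such that every $\mathbb R^p$ has a subspace $E$ of dimension $\lfloor(1-\varepsilon)p\rfloor$ on which $\|\omega\|_1\ge2c_\varepsilon\sqrt p\,\|\omega\|$.

Concatenate $m$ segments, with $m$ large, and put $p=mK$. The resulting family $\tilde h$ on $[-1,1]^p$ still satisfies (10). Define $\phi(\omega)_i=\tanh(\omega_i/\eta)$. As $\eta\to0$, the quantity $\langle\omega,\phi(\omega)\rangle$ tends to $\|\omega\|_1$ uniformly. We can therefore fix $\eta$ so that
$$\langle\omega,\phi(\omega)\rangle\ge c_\varepsilon\sqrt p\quad\text{for all unit vectors }\omega\in E .$$

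Consider the subfamily $\omega\mapsto\tilde h_{\phi(\omega)}$ on the unit ball of $E$. Extend $\tilde h^{-1}$ to a $1/d$-Lipschitz map by Kirszbraun's theorem, and let $f$ be this extension followed by the orthogonal projection onto $E$. If $\|\omega\|=1$ and $\|x-\tilde h_{\phi(\omega)}\|<c_\varepsilon d\sqrt p$, then $\langle f(x),\omega\rangle>0$. The subfamily thus has radius at least $c_\varepsilon d\sqrt p$.

For $\sigma\le c_\varepsilon d$, this radius is at least $\sigma\sqrt{\dim E}$. Theorem 2, applied to the subfamily without further concatenation, gives
$$mR(\sigma)\ge\big(\lfloor(1-\varepsilon)mK\rfloor-1\big)\,\sigma^2/e,$$
as well as the corresponding form of (6). Divide by $m$ and let $m\to\infty$. ∎

### A. Pulse Streams

Let $g\in L_2(\mathbb R)$ be any unit-norm pulse supported in $[0,T/2]$. On a window of length $T_0=LT$, consider
$$x(t)=\sum_{\ell=0}^{L-1}a_\ell\,g(t-\ell T-t_\ell),\qquad a_\ell\in[A,3A],\quad t_\ell\in[0,T/2],$$
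where $A>0$. Translation is continuous in $L_2$, so this is a family with $K=2L$ parameters.

Write $g_\tau=g(\cdot-\tau)$. For $0<\tau\le T/2$, put $j=\lceil T/(2\tau)\rceil\le T/\tau$. Then $\sqrt2=\|g_{j\tau}-g\|\le j\|g_\tau-g\|$, and so $\|g_\tau-g\|\ge\sqrt2\,\tau/T$. In addition,
$$\|ag_\tau-a'g_{\tau'}\|^2=(a-a')^2+aa'\|g_\tau-g_{\tau'}\|^2 .$$
Different pulses occupy disjoint intervals. After rescaling the parameters to $[-1,1]$, we obtain (10) with $d=A/\sqrt8$, whatever the pulse shape.

The stream may also pass through a channel $\Phi:L_2\to L_2$ before the noise is added. The channel may be nonlinear and have memory. We require only that it be continuous and satisfy $\|\Phi(x)-\Phi(x')\|\ge\alpha\|x-x'\|$ on the family, for some $\alpha>0$. For estimating the channel output, Theorem 4 gives
$$\frac{R(\sigma)}{T_0}\ \ge\ \frac{1-\varepsilon}{e}\cdot\frac2T\,\sigma^2\qquad\text{whenever }\sigma\le c_\varepsilon\alpha A/\sqrt8 .$$
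Here $2/T$ is the number of parameters per unit time. Neither the bound nor the noise threshold depends on $L$ or on $g$.

### B. Nonlinearly Distorted Shift-Invariant Spaces

For the companded signals $x(t)=\varphi\big(\sum_ja_jg(t-jT)\big)$ of [1, Sec. III-B], suppose that $g$ is bounded and $|a_j|\le A$. Suppose also that the $K$ shifts meeting the window satisfy $\|\sum_ja_jg(\cdot-jT)\|\ge B\|a\|$ there. If $\varphi$ is continuous and $|\varphi(b)-\varphi(b')|\ge\alpha|b-b'|$ on the range of its input, then Theorem 4 applies with $d=\alpha AB$. This covers companders of unbounded slope, such as $\varphi(b)=\operatorname{sign}(b)\sqrt{|b|}$.

## VIII. Conclusion

In the worst-case sense, the interpretation of the rate of innovation as a ratio of MSE to noise variance follows from continuity and a sufficient parameter range. Under these assumptions, dropping unbiasedness and differentiability costs essentially no more than a factor $e$ at any one noise level. The loss vanishes on average over a long range of noise levels, and in the weak-noise limit when sampling at the rate of innovation.

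We have not determined the best constant at a single noise level for continuous-time measurements. For families whose radius is large compared with $\sigma\sqrt K$, our results place it between $1/e$ and $1$.

## Appendix: Proof of Theorem 1

Put $n=K-1$. We first work in $\mathbb R^M$, with $M\ge n$, and fix $v>0$. For a symmetric matrix $\mathbf A$, let $\Lambda(\mathbf A)$ be the sum of its $n$ largest eigenvalues. This is the maximum of $\operatorname{Tr}(\mathbf{PA})$ over orthogonal projections $\mathbf P$ of rank $n$, so $\Lambda$ is sublinear and monotone.

Let $\mathcal C$ be the set of smooth functions $u(x,s)$ on $\mathbb R^M\times[0,v]$ such that
$$u_s\ \ge\ \tfrac12\Lambda(\nabla^2u). \tag{11}$$
Here $u_s=\partial u/\partial s$, and $\nabla$ acts on $x$ only. The set $\mathcal C$ is a convex cone. It contains all affine functions of $x$, the functions $\pm(\|x-z\|^2+ns)$, and the functions
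$$u(x,s)=(\kappa+s)^{-n/2}\exp\left(-\frac{\|x-z\|^2}{2(\kappa+s)}\right),\qquad\kappa>0. \tag{12}$$
Indeed, for (12) both sides of (11) equal
$$\frac u2\left(\frac{\|x-z\|^2}{(\kappa+s)^2}-\frac n{\kappa+s}\right).$$

The cone is also closed under soft minima. Let $u^{(1)},\dots,u^{(J)}\in\mathcal C$ and $\beta>0$, and define
$$u=-\frac1\beta\log\sum_je^{-\beta u^{(j)}}. \tag{13}$$
The weights $p_j=e^{\beta(u-u^{(j)})}$ sum to one. We have $u_s=\sum_jp_ju^{(j)}_s$, while $\nabla^2u$ equals $\sum_jp_j\nabla^2u^{(j)}$ minus $\beta$ times the covariance of the gradients under these weights. Hence $u\in\mathcal C$. Furthermore,
$$\min_ju^{(j)}-\beta^{-1}\log J\ \le\ u\ \le\ \min_ju^{(j)}.$$

The proof rests on two lemmas. The first restricts the topology of the set where a member of $\mathcal C$ is positive.

**Lemma 2.** *Let $u\in\mathcal C$. Suppose that $\{u\ge0\}$ is compact, that $u(\cdot,v)<0$, and that $(\nabla u,u_s)\ne0$ wherever $u=0$. Then the open set $\Omega=\{(x,s):u(x,s)>0,\ s>0\}$ satisfies $H_n(\Omega)=0$.*

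*Proof.* On the compact set $\{u\ge0,\ \nabla u=0\}$, the function $u+|u_s|$ is positive. It is therefore at least $2c$ for some $c>0$. Let $C$ bound the norm of the full Hessian of $u$ on $\{u\ge0\}$. For $\lambda\ge v$, define
$$F=-\log u-\lambda\log s\quad\text{on }\Omega .$$
The sublevel sets of $F$ are compact and exhaust $\Omega$.

At a critical point of $F$ we have $\nabla u=0$ and $u_s=-\lambda u/s$. Thus $|u_s|\ge u$, and so $u_s\le-c$. By (11), $\Lambda(\nabla^2u)\le-2c$. The $n$th largest eigenvalue of $\nabla^2u$ is then at most $-2c/n$. Consequently $\nabla^2u\preceq-(2c/n)\mathbf I$ on a subspace $E\subset\mathbb R^M$ of codimension $n-1$.

At the same point, $u_s^2/u=\lambda|u_s|/s\ge\lambda c/v$. For $(\xi,\eta)\in E\times\mathbb R$, the full Hessians therefore satisfy
$$\begin{aligned}u\operatorname{Hess}F[(\xi,\eta)]&=-\operatorname{Hess}u[(\xi,\eta)]+\left(\frac{u_s^2}{u}+\frac{\lambda u}{s^2}\right)\eta^2\\&\ge\frac{2c}{n}\|\xi\|^2-2C\|\xi\||\eta|+\left(\frac{\lambda c}{v}-C\right)\eta^2 .\end{aligned}$$
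The constants $c$ and $C$ do not depend on $\lambda$. Fix $\lambda$ so large that the last form is positive definite. Then at every critical point, $\operatorname{Hess}F$ has at most $n-1$ nonpositive eigenvalues.

Any $n$-cycle in $\Omega$ lies in a set $\{F\le b\}$, where $b$ is a regular value of $F$. Make $F$ a Morse function on this set by a $C^2$-small perturbation supported in its interior. The new critical points are close to old ones, so their indices are at most $n-1$. By Morse theory [20, Sec. 3], the set $\{F\le b\}$ has the homotopy type of a cell complex of dimension at most $n-1$. The cycle is therefore a boundary. ∎

The second lemma uses the radius assumption to find a single point at which all members of $\mathcal C$ obey a minimum principle.

**Lemma 3.** *Let $h$ be a $K$-parameter family in $\mathbb R^M$ of radius at least $D$, and suppose that $nv<D^2$. There is a point $x_0\in\mathbb R^M$ such that*
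$$u(x_0,v)\ \ge\ \min_{\theta\in\partial\Theta}u(h_\theta,0)\qquad\text{for all }u\in\mathcal C. \tag{14}$$

*Proof.* Suppose that no such point exists. Let $f$ be as in (2). Call $u\in\mathcal C$ *admissible* if $u(h_\theta,0)>0$ for all $\theta\in\partial\Theta$. Three kinds of admissible functions are available.

1. For each $x$, some member of $\mathcal C$ violates (14) at $x$. Subtracting a constant gives an admissible $u$ with $u(x,v)<0$.
2. Fix $D_1$ with $nv<D_1^2<D^2$. By (2), each zero $z$ of $f$ is at distance at least $D$ from $h(\partial\Theta)$. Hence $\|x-z\|^2+ns-D_1^2$ is admissible. It is negative for all $s\in[0,v]$ when $x$ is near $z$.
3. For large $A$, the function $A^2-\|x\|^2-ns$ is admissible. It is negative when $x$ is outside the closed ball $B$ of radius $A$.

The sets $B$ and $B\cap f^{-1}(0)$ are compact. We can thus select finitely many admissible functions whose minimum is negative whenever $x\notin B$, or $s=v$, or $f(x)=0$.

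Let $u$ be their soft minimum (13), with $\beta$ large enough that $u$ is admissible. By Sard's theorem, we may subtract a small positive constant so that $u$ remains admissible and zero is a regular value. Lemma 2 then gives $H_n(\Omega)=0$.

For small $s_0>0$, admissibility shows that $(h_\theta,s_0)\in\Omega$ for all $\theta\in\partial\Theta$. Also, $f(x)\neq0$ for $(x,s)\in\Omega$. We obtain continuous maps
$$\partial\Theta\longrightarrow\Omega\longrightarrow\mathbb R^K\setminus\{0\},\qquad\theta\mapsto(h_\theta,s_0),\quad(x,s)\mapsto f(x).$$
By (2), the segment from $f(h_\theta)$ to $\theta$ avoids the origin. The composition is therefore homotopic to the inclusion of $\partial\Theta$, and it induces an isomorphism on $H_n\cong\mathbb Z$. This is impossible, since it factors through $H_n(\Omega)=0$. ∎

*Proof of Theorem 1.* We construct the prior in finite dimensions, pass to $L_2$, and then derive (4).

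In the setting of Lemma 3, the functions
$$\theta\mapsto u(h_\theta,0)-u(x_0,v),\qquad u\in\mathcal C,$$
form a convex cone in $C(\partial\Theta)$. By (14), it is disjoint from the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure on $\partial\Theta$ under which $x=h_\theta$ satisfies
$$\mathbb E\,u(x,0)\le u(x_0,v)\qquad\text{for all }u\in\mathcal C .$$
Apply this to linear functions, to $\pm(\|x-x_0\|^2+ns)$, and to (12). We obtain
$$\mathbb Ex=x_0,\qquad\mathbb E\|x-x_0\|^2=nv, \tag{15}$$
and, for all $z$ and all $\kappa>0$,
$$\mathbb E\exp\left(-\frac{\|x-z\|^2}{2\kappa}\right)\le\left(\frac{\kappa}{\kappa+v}\right)^{n/2}\exp\left(-\frac{\|x_0-z\|^2}{2(\kappa+v)}\right). \tag{16}$$

Now let $h$ take values in $L_2$, and put $v=r^2/n$. Let $\Pi_M$ be the projection onto the first $M$ elements of an orthonormal basis. Since $h(\Theta)$ is compact, $\eta_M=\max_\theta\|\Pi_Mh_\theta-h_\theta\|$ tends to zero. By Lemma 1(c), the family $\Pi_Mh$ has radius at least $D-\eta_M$ for large $M$.

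Choose $v_M\to v$ with $nv_M<(D-\eta_M)^2$, and apply the preceding construction to $\Pi_Mh$ and $v_M$. A subsequence of the resulting measures on the compact set $\partial\Theta$ converges weakly. Because $\Pi_Mh\to h$ uniformly, we can pass to the limit in (15), and in (16) applied at $\Pi_Mz$. Thus the limiting prior satisfies (15) and (16) for all $z\in L_2$. In particular, its variance is $r^2$.

To prove (4), translate so that $x_0=0$. Given $a>1/v$ and $\zeta\in L_2$, define $\kappa$ by $1/\kappa=a-1/v$, and put $z=a\kappa\zeta$. Expanding the squares gives
$$-\frac{\|x-z\|^2}{2\kappa}+\frac{\|z\|^2}{2(\kappa+v)}=\frac{\|x\|^2}{2v}-\frac a2\|x-\zeta\|^2 .$$
Denote the right-hand side by $\psi(x,\zeta)$. Since $\kappa/(\kappa+v)=1/(av)$, inequality (16) becomes
$$\mathbb E\,e^{\psi(x,\zeta)}\le(av)^{-n/2}\qquad\text{for every fixed }\zeta. \tag{17}$$

Let $\Delta=\mathbb E\|\hat x-x\|^2$. If $\Delta\ge r^2$, there is nothing to prove. Otherwise, apply the Donsker–Varadhan inequality to the joint law of $(x,\hat x)$ and the product of its marginals, with test function $\psi$. By (15) and (17),
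$$I(x;\hat x)\ \ge\ \frac n2-\frac{a\Delta}{2}+\frac n2\log(av).$$
If $\Delta=0$, letting $a\to\infty$ shows that $I(x;\hat x)=\infty$, and (4) holds. If $\Delta>0$, take $a=n/\Delta$, which exceeds $1/v$. This gives $I(x;\hat x)\ge\frac n2\log(r^2/\Delta)$, which is (4). ∎
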